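# The Fourth-Root Law for Single-Integrator Formations Is Optimal under Any Fixed Tolerance on Static Local Spacing Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical optimization of nearest neighbor gains has suggested two laws for one-dimensional formations of $N$ single-integrators: the best $\mathcal H_2$ cost per vehicle grows as $N^{1/4}$, and bounded control energy leaves a position variance of order $\sqrt N$. We prove both laws for the worst-case performance of controllers that must tolerate a fixed, arbitrarily small relative error in each gain. The lower bound covers every static linear feedback of the spacing errors within a fixed range. The gains may be non-symmetric, spatially varying, negative, unbounded, and dependent on $N$. For a range $q\le N/\log^5N$, the cost is still at least of order $(N/q)^{1/4}$. For independent log-normal errors of size $\delta\in[N^{-1/9},1]$ and a fixed range, we show that the optimal expected cost is $\sqrt\delta\,N^{1/4}$ up to logarithmic factors. Thus the law can be beaten by a power of $N$, but only with gains whose precision improves polynomially with $N$. The worst-case square-root law also holds for double-integrators with fixed range, bounded gains, and access to their own velocities.

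## I. Introduction

### A. Background

A long formation that relies on relative measurements tends to lose its shape under stochastic forcing. Bamieh, Jovanović, Mitra, and Patterson [2] showed that local, symmetric, spatially invariant feedback gives a position variance of order $N$ in one dimension. They asked whether spatially varying, or "mistuned" [4], gains can improve such scalings. The limitation was extended to a class of spatially invariant dynamic controllers in [3].

The present study starts from the work of Lin, Fardad, and Jovanović [1], who optimized the forward and backward gains of all vehicles. Their computations indicate a cost per vehicle of order $N^{1/4}$, and a variance of order $\sqrt N$ when control energy is bounded. The uniform look-ahead strategy attains these orders [1], [5]. However, the optimization in [1] is a local search on a nonconvex problem, so it does not exclude better designs. Such designs are a real possibility, since heterogeneity can remove other scaling limitations of platoons [6].

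Limitations that allow heterogeneous controllers are known for string instability [7], and an obstruction tied to local distance measurements appears in [8]. We know of no earlier lower bound that matches the exponents of [1] for general non-symmetric gains. Fourier analysis requires spatial invariance, effective resistance requires reversibility, and random walk arguments require nonnegative gains. The optimized controllers of [1] are spatially varying and have negative gains.

We show that the exponents are decided by whether the gains can be implemented exactly. Sensitivity of optimal controllers to their own coefficients was emphasized in [9], and gains that fluctuate randomly in time were studied in [10]. The errors considered here are constant in time, as calibration errors are.

### B. Preview of key results

We prove that every fixed tolerance makes the exponents of [1] optimal, for every fixed communication range. We also determine how much is gained by making random errors small. Table I summarizes the results.

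**Table I.** Optimal scalings for static spacing feedback of fixed range, with fixed control penalty. The symbol $\tilde\Theta$ hides powers of $\log N$.

| Model | Gain errors | Cost per vehicle | Position variance |
|---|---|---|---|
| single-integrator | worst case, fixed $\delta$ | $\Theta(N^{1/4})$ | $\Theta(\sqrt N)$ at bounded control energy |
| single-integrator | random, $N^{-1/9}\le\delta\le1$ (expected values) | $\tilde\Theta(\sqrt\delta N^{1/4})$ | $\tilde\Theta(\delta\sqrt N)$ at bounded control energy |
| double-integrator | worst case, fixed $\delta$ | – | $\Theta(\sqrt N)$ at bounded gains |

The lower bounds rest on three facts. First, a controller that tolerates errors must confine the static spacing response to a neighborhood of the disturbance. We obtain this by exponential conjugation, an idea of Combes and Thomas [11], because the conjugated controller is itself an admissible implementation. Second, errors prevent the entries of this response from cancelling. Third, a confined response without cancellation lets slow waves cross a large part of the formation undamped. A doubling argument in the style of Borel's growth lemma [12] avoids any bound on the individual gains.

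We formulate the problem in Section II and prove a deterministic coherence bound in Section III. Worst-case and random errors are treated in Sections IV and V. Section VI gives matching designs, Section VII treats double-integrators, and Section VIII concludes.

## II. Problem formulation

### A. Single-integrator model

The position errors satisfy $\dot p_n=u_n+d_n$ for $n=1,\dots,N$, where the $d_n$ are independent white noises of unit intensity. Set $p_0=p_{N+1}=0$, and define $D\in\mathbb R^{(N+1)\times N}$ by $(Dp)_k=p_k-p_{k-1}$. A controller of range $q$ is
$$u=-FDp,\qquad F\in\mathcal S_q:=\{F\in\mathbb R^{N\times(N+1)}:\ F_{nk}=0\text{ unless }n-q<k\le n+q\}.$$
Every static linear feedback of relative positions within $q$ places has this form. For $q=1$ it is the controller of [1], with forward gains $f_n=F_{nn}$ and backward gains $b_n=-F_{n,n+1}$. A formation without a fictitious follower corresponds to a zero last column.

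Let $K=FD$ and $G(\omega)=(\mathrm i\omega I+K)^{-1}$. The position variance and control energy per vehicle are
$$\Pi_g=\frac1{2\pi N}\int_{\mathbb R}\|G\|_F^2\,d\omega,\qquad \Pi_{\rm ctr}=\frac1{2\pi N}\int_{\mathbb R}\|KG\|_F^2\,d\omega .$$
Both are $+\infty$ if $-K$ is not Hurwitz. The cost of [1], per vehicle, is $J=\Pi_g+r\Pi_{\rm ctr}$ with $r>0$. Multiplying $F$ by $t>0$ divides $\Pi_g$ by $t$ and multiplies $\Pi_{\rm ctr}$ by $t$.

### B. Imprecise gains

The designer chooses $F^0\in\mathcal S_q$, and the vehicles implement
$$F_{nk}=e^{\xi_{nk}}F^0_{nk}.$$
Signs and zeros are therefore preserved. Let $0<\delta\le1$. In the *worst-case model*, $F$ ranges over the set $\mathcal B_\delta(F^0)$ defined by $|\xi_{nk}|\le\delta$. In the *random model*, the $\xi_{nk}$ are independent $\mathcal N(0,\delta^2)$ variables.

*Remark 1.* The errors act on the gains that multiply adjacent spacings. For $q\ge2$, this describes vehicles that communicate their range measurements and weight each one separately. We do not treat entrywise relative errors on gains that multiply directly measured long-range distances.

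### C. A priori bounds

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_1\ge s_2\ge\cdots$ for singular values, $\|\cdot\|_*$ for their sum, and $|F|_1=\sum|F_{nk}|$. Unit vectors are denoted by $\mathbf e_k$. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *For a stabilizing $F\in\mathcal S_q$ with $2q\le N$,*
$$\|K^{-1}\|\le\pi N\Pi_g,\qquad \|K\|_*\le\pi N\Pi_{\rm ctr},\qquad |F|_1\le6q^2\|K\|_* .$$

*Proof.* We have $\|G\|\ge(|\omega|+s_N(K))^{-1}$. Since $KG=(I+\mathrm i\omega K^{-1})^{-1}$, we also have $s_n(KG)\ge(1+|\omega|/s_n(K))^{-1}$. Squaring and integrating gives the first two bounds.

Next, $K_{nk}=F_{nk}-F_{n,k+1}$, and each row of $F$ has a zero first or last entry. Each of its at most $2q$ nonzero entries is therefore bounded by $\sum_k|K_{nk}|$. The matrix $K$ has at most $2q+1$ nonzero diagonals, and the absolute sum along each is at most $\|K\|_*$. ∎

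## III. Local inverses and coherence

### A. Local inverses

Let $F$ have rank $N$, and let $\kappa$ span its kernel. If $\kappa_a\ne0$, then $F$ has a unique right inverse $H^{(a)}$ whose $a$th row is zero. The columns of $I-H^{(a)}F$ lie in the kernel, so
$$H^{(a)}F=I-\kappa\mathbf e_a^T/\kappa_a. \tag{1}$$
If $K$ is invertible, then $H^{(a)}=(I-\kappa\mathbf e_a^T/\kappa_a)DK^{-1}$. Hence
$$|H^{(a)}_{ky}|\le4\|K^{-1}\|\quad\text{if }|\kappa_a|=\max_k|\kappa_k|. \tag{2}$$
For $h\in\mathbb R^{N+1}$, define the conjugate $X^h$ of a matrix $X$ by $X^h_{nk}=e^{h_n-h_k}X_{nk}$. The kernel of $F^h$ is spanned by $(e^{h_k}\kappa_k)_k$, and its right inverse with zero row $a$ is $(H^{(a)})^h$.

For a *center* $n_0\in\{N/4,3N/4\}$, let $\Omega_0$, $\Omega_j$ ($j\ge1$), and $\Omega_\infty$ be the sets of integers within distance
$$\frac N{40},\qquad \frac N{20}\Big(2-\frac1j\Big),\qquad \frac N{10}$$
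of $n_0$, respectively. Every index $a$ is at distance at least $N/4$ from one of the two centers.

We call $H\in\mathbb R^{(N+1)\times N}$ an *$(L,\varepsilon)$-local inverse* of $F$ if $H_{ky}=0$ for $|k-y|>L$ and
$$|(HF-I)_{kk'}|\le\varepsilon\quad\text{for all }k\in\Omega_\infty\text{ and all }k'.$$
The *truncation* of $H^{(a)}$ is obtained by setting its entries with $|k-y|>L$ to zero.

**Lemma 2.** *Let $|a-n_0|\ge N/4$ and $2q\le L\le N/100$. Suppose that $|H^{(a)}_{ky}|\le\varepsilon$ whenever $k\in\Omega_\infty$ and $L-2q<|k-y|\le L$. Then the truncation $H$ is an $(L,\varepsilon|F|_1)$-local inverse of $F$.*

*Proof.* Let $k\in\Omega_\infty$. If $|k-k'|\le L-q$, then truncation does not affect $(HF)_{kk'}$ and $k'\ne a$, so (1) applies. Otherwise $k\ne k'$, and only indices $y$ with $L-2q<|k-y|\le L$ contribute. ∎

### B. A deterministic lower bound

Given $H$, define for $1\le x,y\le N$
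$$g_y=\sum_kH_{ky},\qquad E_{xy}=\begin{cases}\ \ \,\sum_{k\le x}H_{ky},&x<y,\\-\sum_{k>x}H_{ky},&x\ge y.\end{cases}$$
Informally, $g_y$ is the offset that a constant disturbance at $y$ creates between the vehicles on its two sides, and $E$ is the accompanying local distortion. Summation by parts gives, for every $\psi\in\mathbb C^{N+1}$,
$$(H^T\psi)_y=g_y\psi_y-\sum_xE_{xy}(\psi_{x+1}-\psi_x). \tag{3}$$
Put
$$\|g\|_\Omega^2=\sum_{y\in\Omega}g_y^2,\qquad \|E\|_{\Omega,\ell}^2=\sum_{y\in\Omega}\sum_x\Big(1+\frac{|x-y|}\ell\Big)^2E_{xy}^2 .$$

**Lemma 3.** *Let $H$ be an $(L,N^{-3})$-local inverse of $F$. Let $j\ge1$, $m=N/(100j(j+1))$, and $1\le L,\ell\le m$. Set*
$$\gamma=\|g\|_{\Omega_j},\qquad \Gamma=\|g\|_{\Omega_{j+1}},\qquad B=\|E\|_{\Omega_{j+1},\ell},\qquad \sigma=\sqrt\ell\,\Gamma+B .$$
*If $\gamma>0$, then, with an absolute constant $c$,*
$$N\Pi_g(F)\ \ge\ c\,\frac{m\gamma^3}{\Gamma\sigma}\ \ge\ c\,\frac{m\sqrt\ell\,\gamma^3}{\sigma^2}.$$

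*Proof.* Assume that $F$ is stabilizing, and fix $|\omega|\le\omega_0:=\gamma/(8\Gamma\sigma)\le1/(8\sigma)$.

We first construct a wave of nearly constant amplitude. Write $z_y=\psi_{y+1}-\psi_y$ and impose
$$z_y=\mathrm i\omega(H^T\psi)_y\ \ (y\in\Omega_{j+1}),\qquad z_y=0\ \ (y\notin\Omega_{j+1}). \tag{4}$$
These are $N$ homogeneous equations in $N+1$ unknowns, so there is a solution with $\max|\psi_k|=1$. By (3), $\|z\|\le|\omega|(\Gamma+B\|z\|)$. Thus
$$\|z\|\le2|\omega|\Gamma\le1/(4\sqrt\ell).$$
Since $\sum_{n\in\mathbb Z}(1+|n|/\ell)^{-2}\le3\ell$, the Cauchy–Schwarz inequality gives
$$\sum_{y\in\Omega_{j+1}}|(E^Tz)_y|\le\sqrt{3\ell}\,B\|z\|.$$
On $\Omega_{j+1}$ we have $\psi_{y+1}=(1+\mathrm i\omega g_y)\psi_y-\mathrm i\omega(E^Tz)_y$. Because $g_y$ is real, the total variation of $|\psi|$ is at most
$$\tfrac12\omega^2\Gamma^2+2\sqrt{3\ell}\,\omega^2\Gamma B\le2\omega^2\sigma^2<\tfrac12. \tag{5}$$
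Hence $\frac12\le|\psi_k|\le1$ for all $k$.

We next cut this wave off. Let $\chi$ equal $1$ within distance $m$ of the real interval that defines $\Omega_j$, vanish beyond distance $2m$, and be linear in between. The complement of $\Omega_{j+1}$ lies beyond distance $5m$. Put $\varphi=H^T(\chi\psi)$. On $\Omega_j$ we have $\varphi=H^T\psi$, so (3) gives
$$\|\varphi\|\ge\gamma/2-B\|z\|\ge\gamma/4 .$$

By the local inverse property, $(\mathrm i\omega I+K)^T\varphi$ differs from $\mathrm i\omega\varphi+D^T(\chi\psi)$ by a vector of norm at most $2(N+1)^{3/2}N^{-3}\le m^{-1/2}$. The vector $\mathrm i\omega\varphi+D^T(\chi\psi)$ vanishes outside $\Omega_{j+1}$. Inside, by (4), its $y$th entry is
$$\mathrm i\omega\rho_y+(\chi_y-\chi_{y+1})\psi_{y+1},\qquad \rho_y=\sum_kH_{ky}(\chi_k-\chi_y)\psi_k .$$
The second terms have total norm at most $\sqrt{2/m}$. Applying (3) to $(\chi-\chi_y)\psi$ gives
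$$|\rho_y|\le\frac1m\sum_x|E_{xy}|\,(1+|x-y||z_x|).$$
Therefore $\|\rho\|_{\Omega_{j+1}}\le B(\sqrt{3\ell}+\ell\|z\|)/m\le2B/\sqrt m$, and $|\omega|\,\|\rho\|_{\Omega_{j+1}}\le1/(4\sqrt m)$.

Altogether, $\|(\mathrm i\omega I+K)^T\varphi\|\le3/\sqrt m$, so $\|G(\omega)\|\ge\gamma\sqrt m/12$. Integration over $|\omega|\le\omega_0$ proves the first inequality. The second follows from $\Gamma\le\sigma/\sqrt\ell$. ∎

## IV. Performance vs. size: worst-case errors

**Theorem 1.** *For every $\delta\in(0,1]$ there are $c_\delta>0$ and $N_\delta$ such that, for $N\ge N_\delta$, $1\le q\le N/\log^5N$, and every $F^0\in\mathcal S_q$,*
$$\Pi_{\rm ctr}(F^0)\sup_{F\in\mathcal B_\delta(F^0)}\Pi_g(F)\ \ge\ c_\delta\sqrt{N/q}. \tag{6}$$
*Moreover, for every $r>0$,*
$$\sqrt{c_\delta r}\,(N/q)^{1/4}\ \le\ \inf_{F^0\in\mathcal S_q}\ \sup_{F\in\mathcal B_\delta(F^0)}J(F)\ \le\ 2e^{2\delta}\sqrt r\,N^{1/4}. \tag{7}$$

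The lower bound in (7) follows from (6), because the worst-case cost is at least $\sup\Pi_g$ and at least $r\Pi_{\rm ctr}(F^0)$. The upper bound is proved in Section VI.

To prove (6), we may assume that $F^0$ is stabilizing and rescale it so that $\Pi_{\rm ctr}(F^0)=1$. We may also assume that $\Pi_g\le N$ throughout $\mathcal B_\delta(F^0)$. With $K^0=F^0D$, Lemma 1 gives
$$\|K^0\|_*\le CN,\qquad |F|_1\le CN^3,\qquad \|K^{-1}\|\le CN^2\quad\text{for }F\in\mathcal B_\delta(F^0). \tag{8}$$
In this section, constants depend only on $\delta$, and $N$ is large.

### A. Tolerance confines the static response

Let $\kappa$ and $H^{(a)}$ belong to $F^0$, with $|\kappa_a|$ maximal. Choose a center with $|a-n_0|\ge N/4$. For a given $k$, put
$$h_n=-(\delta/q)\min\{|n-k|,|n-a|\}.$$
Then $(F^0)^h\in\mathcal B_\delta(F^0)$. Since $h\le0=h_a$, its kernel vector is still largest at $a$. Applying (2) and (8) to this controller gives
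$$|H^{(a)}_{ky}|\le CN^2e^{-\delta|k-y|/q}\quad\text{whenever }|k-y|\le|y-a|. \tag{9}$$
Let $L=\lceil40q\delta^{-1}\log N\rceil$, and let $H$ be the truncation of $H^{(a)}$. The bound (9) applies to every nonzero entry of $H$ whose row or column lies in $\Omega_\infty$.

Write $\bar k=\lceil k/q\rceil$, and call $\{k:\bar k=l\}$ the $l$th *block*. We will use the implementations
$$\tilde F_{nk}=\frac{e^{\tau(\bar n-\bar k)}}{1+\epsilon_k}F^0_{nk},\qquad |\tau|\le\frac\delta2,\quad|\epsilon_k|\le\frac\delta4 .$$
They lie in $\mathcal B_\delta(F^0)$, and their truncated right inverses are
$$\tilde H_{ky}=(1+\epsilon_k)e^{\tau(\bar k-\bar y)}H_{ky}.$$
By (9), the entries tested in Lemma 2 are at most $CN^{-18}$. By (8), $\tilde H$ is therefore an $(L,N^{-3})$-local inverse of $\tilde F$. This includes the case $\tilde F=F^0$.

### B. Limited control energy makes the response large

Let $H_0$ and $D_0$ consist of the rows of $H$ and $D$ indexed by $\Omega_0$. Then $\|H_0K^0-D_0\|\le1/4$. The matrix $D_0D_0^T$ is tridiagonal Toeplitz with entries $-1,2,-1$, so at least half of the singular values of $D_0$ are at least $\sqrt2$. For $n=\lfloor|\Omega_0|/4\rfloor$,
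$$1\le s_{2n-1}(H_0K^0)\le s_n(H_0)s_n(K^0)\le\frac{\|H_0\|_F}{\sqrt n}\cdot\frac{CN}{n}.$$
The nonzero columns of $H_0$ lie in $\Omega_1$. Hence
$$\sum_{y\in\Omega_1}\sum_kH_{ky}^2\ge cN. \tag{10}$$

### C. Selection of the errors

Pad $H$ with zero rows to complete the last block. Define
$$S_{xy}=\sum_{k\le x,\ \bar k=\bar x}H_{ky},\qquad \nu_{ly}^2=\Big(\sum_{\bar k=l}H_{ky}\Big)^2+\frac1q\sum_{\bar x=l}S_{xy}^2+\sum_{\bar k=l}H_{ky}^2,$$
and
$$\tau_j=\frac\delta2\Big(1-\frac1j\Big),\qquad \Lambda_j=\sum_{y\in\Omega_j}\sum_le^{2\tau_j|l-\bar y|}\nu_{ly}^2 .$$
By (10), $\Lambda_1\ge cN$. By (9), $\nu_{ly}\le CN^3e^{-\delta|l-\bar y|}$ for $y\in\Omega_\infty$, so $\Lambda_j\le CN^7$ for all $j$. The first index $j$ with $\Lambda_{j+1}\le4\Lambda_j$ therefore satisfies
$$j\le C\log N,\qquad \Lambda_j\ge c\,4^jN. \tag{11}$$
Fix this $j$. Put $\mu=\tau_{j+1}-\tau_j=\delta/(2j(j+1))$ and $\ell=q/\mu$. Since $q\le N/\log^5N$, the conditions $L,\ell\le m$ of Lemma 3 hold.

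Choose $\tau=\pm\tau_j$ so that
$$\sum_{y\in\Omega_j}\sum_le^{2\tau(l-\bar y)}\nu_{ly}^2\ge\Lambda_j/2.$$
We select the $\epsilon_k$ by averaging. Take independent uniform signs $\theta_l,\theta_l',\theta_k''$ and an independent uniform index $x_l$ in each block. Set
$$\epsilon_k=\frac\delta{12}\big(\theta_{\bar k}+\theta'_{\bar k}\mathbf 1_{\{k\le x_{\bar k}\}}+\theta''_k\big).$$
Let $\tilde g,\tilde E,\gamma,\sigma$ be computed from $\tilde H$. Orthogonality of the signs gives
$$\operatorname{Var}\tilde g_y=(\delta/12)^2\sum_le^{2\tau(l-\bar y)}\nu_{ly}^2 .$$
This proves the first of the following bounds. The second is verified in Appendix A.
$$\mathbb E\gamma^2\ge P:=c\Lambda_j,\qquad \mathbb E\sigma^2\le Q:=Cq\mu^{-3}\Lambda_j. \tag{12}$$

It follows that some outcome has $2\gamma^2/P\ge1+\sigma^2/Q$. For this outcome, $\gamma^2\ge P/2$ and $\gamma^2/\sigma^2\ge P/(2Q)$. Lemma 3 and (11) now give
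$$\Pi_g(\tilde F)\ge\frac c{j^2}\sqrt{\frac q\mu}\,\sqrt{\Lambda_j}\,\frac{\mu^3}q\ge c\,\frac{2^j}{j^7}\sqrt{\frac Nq}.$$
Since $\inf_j2^jj^{-7}>0$, this proves (6). ∎

## V. Performance vs. size: random errors

The errors in Section IV were adapted to the design. Independent errors cause nearly the same loss, and they reveal its dependence on $\delta$.

**Theorem 2.** *Fix $q$ and consider the random model.*

*(a) If $N^{-1/3}\le\delta\le1$, then every $F^0\in\mathcal S_q$ satisfies*
$$\mathbb P\Big(\Pi_g\Pi_{\rm ctr}\ge\frac{\delta\sqrt N}{\log^8N}\Big)\ge1-\frac{C_q}{\log N}.$$

*(b) If $N^{-1/9}\le\delta\le1$, then some $F^0\in\mathcal S_1$ has $\mathbb E\Pi_{\rm ctr}\le C$ and $\mathbb E\Pi_g\le C\delta\sqrt N$, where $C$ is absolute.*

*Consequently, for $N^{-1/9}\le\delta\le1$ and large $N$,*
$$\frac{\sqrt{r\delta}\,N^{1/4}}{\log^4N}\le\inf_{F^0\in\mathcal S_q}\mathbb EJ\le C\sqrt{r\delta}\,N^{1/4}.$$

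The last statement follows from $J\ge2\sqrt{r\Pi_g\Pi_{\rm ctr}}$ and from rescaling the design in (b), which is constructed in Section VI. Here we prove (a). Constants depend only on $q$, and we may take $N$ large.

Assume $F^0\ne0$ and normalize $|F^0|_1=N$. By Jensen's and Markov's inequalities, $N/\log N\le|F|_1\le N\log N$ except with probability $C/\log N$. In that case Lemma 1 gives $\Pi_{\rm ctr}\ge c/\log N$, so the claim is immediate if $\Pi_g>N$. It remains to consider the event
$$\mathcal G=\{\Pi_g\le N,\ |F|_1\le N^2\}.$$

We use the following decomposition twice. If $\zeta_x=h_{x+1}-h_x$, then the sum of $(h_n-h_k)^2$ over the band is at most $2q^3\|\zeta\|^2$. Let the $\zeta_x$ be independent $\mathcal N(0,\eta^2)$ variables with $\eta\le\eta_0:=\delta/\sqrt{2q^3}$. The covariance of $(h_n-h_k)$ is then at most $\delta^2I$. By adding an independent Gaussian vector with the complementary covariance, we can realize the random controller as
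$$F=(F')^h,\qquad F'\text{ independent of }h. \tag{13}$$

### A. Random errors confine the static response

Use (13) with $\eta=\eta_0$ and condition on $F'$. We may assume that it has rank $N$, since otherwise $\mathcal G$ fails. Put
$$d=2q+\lceil(30\eta_0^{-1}\log N)^2\rceil,\qquad n_1=\lceil3\log N\rceil,\qquad L=n_1d+2q\le C\delta^{-2}\log^3N .$$
Fix $a$ with $\kappa_a\neq0$, and fix $k$ in either of the two sets $\Omega_\infty$. For $1\le i\le n_1$, let
$$M_i=\max\{|H^{(a)}_{ky}|:\ k+id-2q<y\le k+id\}.$$
Condition on all increments except those with $k+(i-1)d\le x<k+id-2q$. This determines $M_1,\dots,M_{i-1}$. It leaves $\log M_i$ either equal to $-\infty$ or Gaussian with standard deviation at least $30\log N$. The conditional probability of $M_i\in[N^{-11},N^3]$ is thus at most $14/(30\sqrt{2\pi})<1/e$.

The probability that all $n_1$ maxima lie in this interval is at most $N^{-3}$. The same holds to the left of $k$. A union bound excludes these events for all $a$ and $k$, except with probability $C/N$.

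On $\mathcal G$, choose $a$ as in (2). All entries of $H^{(a)}$ are then at most $N^3$ in modulus, so some $M_i<N^{-11}$. Let $v$ be row $k$ of $H^{(a)}$ with its entries beyond $k+id$ set to zero. Each column of $F$ occupies at most $2q$ consecutive rows. By (1), for some scalar $\lambda$,
$$vF=\mathbf e_k^T+\lambda\mathbf e_a^T+v',\qquad \|v'\|_1\le M_i|F|_1\le N^{-9}.$$
Multiplying by $H^{(a)}$ gives $v=\mathbf e_k^TH^{(a)}+v'H^{(a)}$. Hence $|H^{(a)}_{ky}|\le N^{-6}$ for $y>k+id$, and likewise on the left.

Lemma 2 now shows the following. On $\mathcal G$, except with probability $C/N$, some truncation is an $(L,N^{-4})$-local inverse of $F$ with entries at most $N^3$.

### B. Random errors prevent cancellation

The conclusion just obtained concerns only the law of $F$. We may therefore use (13) afresh, with
$$\varepsilon=\log^{-3}N,\qquad \eta=\varepsilon/\sqrt L\le\eta_0 .$$
Except with probability $C/N$, we have $|h_k-h_{k'}|\le1$ whenever $|k-k'|\le2L$. Conjugation by $\pm h$ then changes the entries and the error of a local inverse by at most a factor $e$.

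We may thus restrict attention to those $F'$ for which some truncation $H'$ is an $(L,eN^{-4})$-local inverse with entries at most $eN^3$. Condition on such an $F'$, and select $H'$ and its center using $F'$ alone. Except with probability $C/N$, the matrix $H=(H')^h$ is an $(L,N^{-3})$-local inverse of $F$ with entries at most $e^2N^3$.

Appendix B shows that, for each fixed set of columns $\Omega$, with probability at least $1-C/\log^2N$,
$$\|E\|_{\Omega,L}\le4\varepsilon^{-2}\sqrt L\,\|g\|_\Omega. \tag{14}$$
Except with probability $C/\log N$, this holds for all $\Omega_j$ with $j\le10\log N+1$.

### C. Completion of the lower bound

For $k'\in\Omega_0$, summing column $k'$ of $HF$ gives $\sum_yg_yF_{yk'}\ge1/2$. Some $y$ with $F_{yk'}\ne0$ therefore has $|g_y|\ge1/(2\sum_n|F_{nk'}|)$. Each $y$ arises for at most $2q$ columns. Jensen's inequality and Lemma 1 give
$$\|g\|_{\Omega_1}\ge cN^{3/2}/|F|_1\ge c\sqrt N/\Pi_{\rm ctr}.$$

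All the norms $\|g\|_{\Omega_j}$ lie between $cN^{-1/2}$ and $CN^{9/2}$. The first $j$ with $\|g\|_{\Omega_{j+1}}\le2\|g\|_{\Omega_j}$ is therefore at most $10\log N$. Apply Lemma 3 with this $j$ and $\ell=L$. The condition $L\le m$ holds because $\delta\ge N^{-1/3}$. We have
$$\gamma\ge2^{j-1}\|g\|_{\Omega_1},\qquad \Gamma\le2\gamma,\qquad \sigma\le C\varepsilon^{-2}\sqrt L\,\gamma .$$
Consequently,
$$\Pi_g\Pi_{\rm ctr}\ge c\,\frac{2^j}{j^2}\,\frac{\varepsilon^2\sqrt N}{\sqrt L}\ge\frac{c\,\delta\sqrt N}{\log^{15/2}N}.$$
This proves Theorem 2(a). ∎

## VI. Nearest neighbor designs that attain the bounds

### A. Cascades of groups

A *group* is a run of $w$ vehicles, numbered locally from $1$ to $w$, whose forward and backward gains are positive except for $b_w=0$. A look-ahead vehicle is a group with $w=1$. Let $K_B$ be the diagonal block of $K$ that belongs to the group. Define
$$m_1=1,\qquad m_{n+1}=m_nb_n/f_{n+1},\qquad c_n=m_nf_n .$$
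In the inner product weighted by the $m_n$, the matrix $K_B$ is self-adjoint and positive definite. Its quadratic form is $c_1p_1^2+\sum_{n\ge2}c_n(p_n-p_{n-1})^2$. Every cascade of groups is therefore stable.

**Lemma 4.** *In a cascade of groups, a group with all $m_n\in[1/\Xi,\Xi]$ has total control variance at most $\Xi^2\operatorname{trace}K_B$.*

*Proof.* Let $p_0$ now denote the position of the group's predecessor. Starting from $\psi_0=0$ and $Y_0=1$, define
$$\psi_n=\psi_{n-1}+Y_{n-1}/c_n,\qquad Y_n=Y_{n-1}+\mathrm i\omega m_n\psi_n .$$
Multiply the $n$th equation of motion by $m_n\psi_n$ and sum. In the frequency domain this gives
$$Y_wp_w=p_0+\sum_nm_n\psi_nd_n.$$
By induction, $\operatorname{Im}(Y_{n-1}\overline{\psi_n})=\omega\sum_{y<n}m_y|\psi_y|^2$. It follows that
$$|Y_w|^2\ge1+\omega^2\sum_nm_n^2|\psi_n|^2 .$$
Thus, if the spectral density of $p_0$ is at most $\omega^{-2}$, so is that of $p_w$. This bound propagates through the cascade from the leader.

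With $s=\mathrm i\omega$, the control of the group is
$$u=-K_B(sI+K_B)^{-1}d+f_1(sI+K_B)^{-1}\mathbf e_1\,sp_0 .$$
The two terms are independent. By weighted self-adjointness, their variances are at most $\frac12\Xi^2\operatorname{trace}K_B$ and $\frac12\Xi f_1^2(K_B^{-1})_{11}=\frac12\Xi f_1$. ∎

We will also use the bound
$$\frac1{2\pi}\int_{\mathbb R}(1+\omega^2/\lambda^2)^{-k}\,d\omega\le\frac\lambda{2\sqrt k}, \tag{15}$$
which follows from $(1+t)^k\ge1+kt$.

### B. The look-ahead strategy

Take nominal gains $f_n=\alpha$ and $b_n=0$. For every implementation, $G$ is lower triangular, with
$$G_{xy}=\frac1{f_y}\prod_{n=y}^x\frac{f_n}{\mathrm i\omega+f_n}\qquad(x\ge y).$$
By (15) and Lemma 4, throughout $\mathcal B_\delta(F^0)$ we have
$$\Pi_g\le e^{3\delta}\sqrt N/\alpha,\qquad \Pi_{\rm ctr}\le e^\delta\alpha .$$
Optimizing $\alpha$ proves the upper bound in (7). A constant $\alpha$ gives variance $O(\sqrt N)$ with bounded control energy.

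### C. A design that exploits precision

We now prove Theorem 2(b). Let $A=\lfloor\delta^{-2/3}\rfloor$. A *cell* consists of a group of $w=A^3$ vehicles whose nonzero nominal gains equal $A^2$, followed by $A^5$ look-ahead vehicles with unit gain. Repeat this cell, and fill the final incomplete cell with unit look-ahead vehicles.

For the first group of a cell, let $\Xi$ be the smallest number such that all $m_n$ and $c_n/A^2$ lie in $[1/\Xi,\Xi]$. The number $\log(c_1/A^2)$ is a single Gaussian error. The other logarithms are partial sums of a Gaussian walk with total variance at most $2w\delta^2\le2$. By Doob's maximal inequality, each fixed moment of $\Xi$ is bounded by an absolute constant. Since $\operatorname{trace}K_B\le2\Xi^2A^5$, Lemma 4 gives $\mathbb E\Pi_{\rm ctr}\le C$.

The transfer function from the predecessor of this group to its last vehicle is $T(s)=\prod_n\lambda_n/(s+\lambda_n)$, where the $\lambda_n>0$ are the eigenvalues of $K_B$. The Rayleigh quotient of $p_n=n$ shows that $\lambda_{\min}\le3\Xi^2A^{-4}$. By Jensen's inequality,
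$$\mathbb E|T(\mathrm i\omega)|^2\le(1+\omega^2/\bar\lambda^2)^{-1},\qquad \bar\lambda=CA^{-4}.$$

All entries of $e^{-Kt}$ lie in $[0,1]$. The static gain from $d_y$ to any vehicle is at most $\bar g_y=m_y\sum_{n\le y}1/c_n$, with indices taken in the group of $y$. Thus $d_y$ contributes at most $\bar g_y$ to any position variance. In the first group of a cell, $\bar g_y\le\Xi^2A$, and for a look-ahead vehicle, $\bar g_y=1/f_y$. Summing over a cell gives
$$\mathbb E\sum_y\bar g_y\le CA^5,\qquad \mathbb E\sum_y\bar g_y^2\le CA^5 .$$

Suppose that $k\ge1$ complete cells lie between $y$ and a later vehicle $x$. Each factor of the cascade has a nonnegative impulse response, so its modulus is at most its static gain. Hence $|G_{xy}|\le\bar g_y\prod_{i=1}^k|T_i|$, and the factors on the right are independent. By (15),
$$\mathbb E\Pi_g\le CA^5+CA^5\bar\lambda\sum_{k\le N/A^5}k^{-1/2}\le C\big(A^5+\sqrt{N/A^3}\big).$$
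For $N\ge\delta^{-9}$ this is at most $C\delta\sqrt N$. ∎

*Remark 2.* The tolerance in Theorem 1 cannot be dropped. For $\delta=N^{-1/9}$ and fixed $r$, some realization of the rescaled design is a nearest neighbor controller with cost $O(N^{7/36})$. The fourth-root law is therefore not the asymptotic optimum for exact gains. We do not claim that the exponent $7/36$ is optimal for that problem.

## VII. Double-integrator model

As in [1], let each vehicle measure its own velocity:
$$\ddot p=-FDp-\operatorname{diag}(v_n)\,\dot p+d .$$
Here $\Pi_g$ denotes the position variance per vehicle. Only the position gains are subject to errors.

**Theorem 3.** *Fix $q\ge1$, $\delta\in(0,1]$, and $\beta\ge1$. Among designs with $F^0\in\mathcal S_q$, $|F^0_{nk}|\le\beta$, and $|v_n|\le\beta$, the infimum of $\sup_{\mathcal B_\delta(F^0)}\Pi_g$ is $\Theta(\sqrt N)$.*

*Proof.* The frequency response is $(K+\operatorname{diag}(a_n))^{-1}$, where $a_n=\mathrm i\omega v_n-\omega^2$. For $|\omega|\le1$ we have $|a_n|\le2\beta|\omega|$. Constants may now depend on $q$, $\delta$, and $\beta$.

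Assume again that $\Pi_g\le N$ on $\mathcal B_\delta(F^0)$. If $s_N(K)\le1$, integration over $|\omega|\le s_N(K)$ gives $N\Pi_g\ge c/s_N(K)$. Hence $\|K^{-1}\|\le CN^2$ in all cases. Also, $\|K^0\|_*\le2|F^0|_1\le4q\beta N$. Thus (8) holds. The selection of errors in Section IV uses only (8), and it produces an implementation with $\gamma\ge c\sqrt N$.

For this implementation, repeat the proof of Lemma 3 with $a_y$ in place of $\mathrm i\omega$. Every estimate except (5) uses only the modulus of this coefficient. In (5), use
$$\big||1+a_yg_y|-1\big|\le\omega^2|g_y|+\tfrac12\beta^2\omega^2g_y^2 .$$
The additional terms sum to at most $\omega^2\sqrt N\,\Gamma\le C\omega^2\sigma^2$, because $\Gamma\ge\gamma\ge c\sqrt N$. The proof therefore goes through after $\omega_0$ is reduced by a constant factor, and $\sup\Pi_g\ge c\sqrt N$.

For the upper bound, take $v_n=1$ and nominal look-ahead gains $1/8$. Every implemented gain $f$ lies in $[1/(8e),e/8]$ and satisfies $|f-\omega^2+\mathrm i\omega|^2\ge f^2(1+\omega^2)$. The calculation of Section VI-B gives $\Pi_g\le C\sqrt N$. ∎

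## VIII. Concluding remarks

For single-integrators with static spacing feedback of fixed range, the exponents observed in [1] are exact once the design must tolerate any fixed relative gain error. Spatial variation, negative gains, isolated large gains, and additional neighbors can then improve on the uniform look-ahead strategy by at most a constant factor. For these formations, this settles the robust version of the mistuning question raised in [2]. Under random errors with $N^{-1/9}\le\delta\le1$, precision enters the optimal cost through the single quantity $\delta^2N$, up to logarithms.

We have not determined the sharp dependence of the worst-case cost on $\delta$ or on a growing range $q$. The logarithmic gap in Theorem 2 also remains, and our lower bounds do not cover dynamic or nonlinear controllers.

## Appendix

### A. The second bound in (12)

Fix $y$ and a block $l$. The sum of $(1+\epsilon_k)H_{ky}$ over the block has second moment at most $C\nu_{ly}^2$. Its partial sum up to an index $x$ in the block is
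$$\Big(1+\frac\delta{12}\theta_l\Big)S_{xy}+\frac\delta{12}\theta_l'S_{\min(x,x_l),y}+\frac\delta{12}\sum_{k\le x,\ \bar k=l}\theta_k''H_{ky}.$$
This has second moment at most $C(S_{xy}^2+\nu_{ly}^2)$. The sum of these moments over the block is at most $Cq\nu_{ly}^2$.

Put $U_y^2=\sum_le^{2\tau_{j+1}|l-\bar y|}\nu_{ly}^2$, so that
$$e^{\tau(l-\bar y)}\nu_{ly}\le U_ye^{-\mu|l-\bar y|}.$$
The number $\tilde g_y$ is the sum of all block sums of column $y$ of $\tilde H$. For $\bar x=l$, the number $\tilde E_{xy}$ is a signed sum of one partial sum in block $l$ and of block sums at least as far from $\bar y$ as $l$. Minkowski's inequality gives
$$\mathbb E\tilde g_y^2\le C\mu^{-2}U_y^2,\qquad \sum_{\bar x=l}\mathbb E\tilde E_{xy}^2\le Cq\mu^{-2}U_y^2e^{-2\mu|l-\bar y|}.$$
For $\bar x=l$ we have $1+|x-y|/\ell\le2+\mu|l-\bar y|$. Sum over $l$ and $y\in\Omega_{j+1}$, and use $\ell=q/\mu$ and $\sum_yU_y^2=\Lambda_{j+1}\le4\Lambda_j$. This gives $\mathbb E\sigma^2\le Cq\mu^{-3}\Lambda_j$. ∎

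### B. Proof of (14)

Let $g',E'$ belong to $H'$. Fix $y$, and put $w_x=e^{h_x-h_y}$ and $\Delta_x=w_{x+1}-w_x$. Summation by parts gives
$$g_y=g'_y-\sum_xE'_{xy}\Delta_x,\qquad
E_{xy}=\begin{cases}w_xE'_{xy}-\sum_{x'<x}E'_{x'y}\Delta_{x'},&x<y,\\ w_{x+1}E'_{xy}+\sum_{x'>x}E'_{x'y}\Delta_{x'},&x\ge y.\end{cases}$$
Both $E_{xy}$ and $E'_{xy}$ vanish for $|x-y|>L$. We claim that deterministic coefficients $\alpha_x$ supported on $|x-y|\le L$ satisfy
$$\mathbb E\Big|\sum_x\alpha_x(\Delta_x-\zeta_x)\Big|^2\le C\varepsilon^2\eta^2\|\alpha\|^2. \tag{16}$$
For $x\ge y$, write
$$\Delta_x-\zeta_x=w_x(e^{\zeta_x}-1-\zeta_x)+(w_x-1)\zeta_x .$$
Each first term has $L^2$ norm at most $C\eta^2$, so these terms contribute at most $C\eta^2\sqrt L\|\alpha\|=C\varepsilon\eta\|\alpha\|$. The second terms are mutually orthogonal, and each has $L^2$ norm at most $C\varepsilon\eta$. For $x<y$, use $\Delta_x=w_{x+1}(1-e^{-\zeta_x})$ in the same way. This proves (16).

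Let $B'$ and $B''$ be the Frobenius norms of the columns of $E'$ and $E$ indexed by $\Omega$. If $B'=0$, then $B''=0$ and there is nothing to prove. Otherwise (16) and $L\eta^2\le1$ give, on $\Omega$,
$$g=g'-Z+R,\qquad \mathbb E\|Z\|^2=\eta^2B'^2,\qquad \mathbb E\|R\|^2\le C\varepsilon^2\eta^2B'^2,\qquad \mathbb EB''^2\le CB'^2,$$
where $Z=E'^T\zeta$ is a centered Gaussian vector. Diagonalizing its covariance shows that, for $\lambda>0$,
$$\mathbb Ee^{-\lambda\|g'-Z\|^2}\le(1+2\lambda\,\mathbb E\|Z\|^2)^{-1/2}.$$
Taking $\lambda=1/(2t^2\eta^2B'^2)$ gives $\mathbb P(\|g'-Z\|\le t\eta B')\le\sqrt e\,t$.

Now set $t=\varepsilon^{2/3}=\log^{-2}N$. By Markov's inequality, except with probability $Ct$, we also have $\|R\|\le t\eta B'/2$ and $B''\le B'/\sqrt t$. Then $\|g\|_\Omega\ge t\eta B'/2$, and
$$\|E\|_{\Omega,L}\le2B''\le\frac{4\|g\|_\Omega}{t^{3/2}\eta}=4\varepsilon^{-2}\sqrt L\,\|g\|_\Omega .\qquad∎$$
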